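# What Wishart Noise Protects: Exact Privacy and Optimal Accuracy for Principal Components Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wishart mechanism of Jiang, Xie and Zhang perturbs a $d\times d$ covariance matrix with positive semidefinite noise, and the perturbed matrix is known not to be $(\epsilon,0)$-differentially private. We ask whether its principal components are private all the same. They are. With the original noise scale, the top $k$ eigenvectors are $((k+1)\epsilon/3,0)$-differentially private, and this constant is exact. So the guarantee claimed for principal component analysis (PCA) holds precisely for $k\le2$.

Wishart noise also gives optimal accuracy. For $n$ records with eigengap $\gamma$ and $k=o(d)$, we show that the large-sample minimax squared subspace error under pure privacy is $(1+o(1))\,kd^2/(n\epsilon\gamma)^2$. For $k=1$ the original mechanism attains this value after rescaling, and for larger $k$ a mechanism with three Wishart matrices does. The nuclear-norm mechanism, which is rate-optimal for covariance release, misses it by a factor of at least $\pi^2/6$.

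## 1 Introduction

Principal components are often computed from records of individuals, and publishing them can reveal those records. Differential privacy (DP) limits the influence of any one record on the distribution of the output (Dwork et al. 2006). We work with its strict form, $(\epsilon,0)$-DP or pure DP.

A convenient way to make PCA private is input perturbation: add noise to the sample covariance matrix $A$, then run an ordinary eigensolver. Jiang, Xie, and Zhang (2016) proposed a Wishart matrix with $d+1$ degrees of freedom as the noise. They argued that the noisy matrix is private, and hence so are its eigenvectors. The first step fails. The noisy matrix always dominates $A$ in the semidefinite order, so an output that is possible for one dataset can be impossible for an adjacent one.

This objection concerns the matrix, and PCA does not have to publish the matrix. Its top-$k$ subspace can be any subspace, whatever the data are. We therefore ask:

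*Is Wishart PCA private even though the Wishart mechanism is not? If it is, how accurate is it?*

### 1.1 Related Work

Imtiaz and Sarwate (2016) proposed essentially the same mechanism. Their privacy claim was retracted (Sarwate 2017), and the library diffprivlib deprecated its implementation in version 0.4. Sheffet (2015) proved that Wishart noise with more degrees of freedom gives $(\epsilon,\delta)$-DP. We know of no earlier pure guarantee for the eigenvectors.

Chaudhuri, Sarwate, and Sinha (2012), Kapralov and Talwar (2013), and Amin et al. (2019) obtained pure DP from the exponential mechanism. Yun and Dudeja (2025) analyzed that mechanism sharply in high dimension. Hardt and Price (2014) used a noisy power method, and Gonen and Gilad-Bachrach (2018) used smooth sensitivity.

The strongest results on pure input perturbation are due to d'Orsi and Novikov (2025) and d'Orsi, Novikov, and McKelvie (2026). They apply the $K$-norm mechanism (Hardt and Talwar 2010) with the nuclear norm, and determine the error of covariance release in every Schatten norm up to constant factors. To our knowledge, the optimal leading constant for PCA was unknown even for $k=1$.

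Our privacy theorem has a commutative ancestor. A vector with one-sided exponential noise is not private, but the position of its largest entry is. This is the permute-and-flip mechanism (McKenna and Sheldon 2020; Ding et al. 2021). Likewise, the gaps in noisy top-$k$ selection can be published at no extra cost (Ding et al. 2019). For matrices, the shift used in those proofs must depend on a continuous output, so it no longer preserves volume. We show that eigenvalue repulsion changes the volume in the favorable direction.

### 1.2 Contribution and Organization

We determine the privacy parameter of Wishart PCA (Theorems 1 and 2). We then give two other private uses of the same noise (Theorem 3). One Wishart matrix protects an off-diagonal block, and the difference of two protects the whole matrix. The latter gives closed-form noise with the optimal order of spectral error (Theorem 8).

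For the top-$k$ subspace we prove finite-sample upper bounds (Theorem 4) and a large-sample lower bound for all private algorithms (Theorem 5). For $k=o(d)$ their leading constants agree (Corollary 6), and the nuclear-norm mechanism does not attain this constant (Theorem 7).

Section 2 fixes notation and Section 3 states the algorithms. Section 4 analyzes privacy and utility, and Section 5 concludes. Proofs not given in the text are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|x|$ for the Euclidean norm of a vector. Eigenvalues are listed in decreasing order, and $C$ denotes an absolute constant. Throughout, $1\le k\le d-1$.

The *top-$k$ projector* of a symmetric matrix is the orthogonal projector onto its $k$ leading eigenvectors. Let $P_*$ be the projector onto the first $k$ coordinates, and let $B_{21}$ be the lower-left $(d-k)\times k$ block of a matrix $B$.

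A dataset is $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with all $|x_i|\le1$. Put $S=XX^T$ and $A=S/n$. Two datasets are *adjacent* if they differ in one column, in which case
$$S'=S-vv^T+ww^T,\qquad |v|,|w|\le1. \tag{1}$$

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,0)$-DP if $\Pr[\mathcal M(X)\in\mathcal E]\le e^\epsilon\Pr[\mathcal M(X')\in\mathcal E]$ for all adjacent $X,X'$ and all measurable sets $\mathcal E$.

**Definition 2.** For $\beta>0$, let $\mathcal W(\beta)$ be the Wishart distribution $W_d(d+1,\frac1{2\beta}I)$. It is the law of $GG^T/(2\beta)$, where $G\in\mathbb R^{d\times(d+1)}$ has independent standard normal entries. Its density on the symmetric matrices is
$$p_\beta(W)=c_{d,\beta}\,e^{-\beta\operatorname{tr}W}\,\mathbf 1\{W\succeq0\}.$$

Our privacy guarantees rest on the one-sided inequality
$$p_\beta(W)\le e^{\beta\operatorname{tr}\Delta}\,p_\beta(W+\Delta)\qquad\text{for all symmetric }W\text{ and all }\Delta\succeq0. \tag{2}$$
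For utility we use the bound $\Pr[\|G\|_2>\sqrt d+\sqrt{d+1}+\theta]\le e^{-\theta^2/2}$, valid for $\theta\ge0$ (Davidson and Szarek 2001). For $W\sim\mathcal W(\beta)$ it gives
$$\Pr\Big[\|W\|_2>\frac{(2\sqrt{d+1}+\theta)^2}{2\beta}\Big]\le e^{-\theta^2/2},\qquad (\mathbb E\|W\|_2^4)^{1/4}\le \frac{Cd}{\beta}. \tag{3}$$

**Definition 3.** The loss between two rank-$k$ projectors is
$$\ell(\hat P,P)=\|(I-P)\hat P\|_F^2=\tfrac12\|\hat P-P\|_F^2,$$
the sum of the squared sines of the principal angles. The *risk* of a mechanism with output $\hat P$ is $R_n=\sup_X\mathbb E\,\ell(\hat P,P)$. Here $P$ is the top-$k$ projector of $A$, and $X$ ranges over datasets of size $n$ with $\lambda_k(A)-\lambda_{k+1}(A)\ge\gamma$. The *minimax risk* $R_n^*$ is the infimum of $R_n$ over all $(\epsilon,0)$-DP mechanisms.

Since $\operatorname{tr}A\le1$, the eigengap is at most $1/k$. We assume $0<\gamma<1/k$.

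## 3 Algorithms

Algorithm 1 is Wishart PCA with the noisy matrix withheld. The calibration of Jiang, Xie, and Zhang, who add $W_d(d+1,\frac{3}{2n\epsilon}I)$ to $A$, corresponds to $\beta=\epsilon/3$.

> **Algorithm 1: Wishart PCA**
> **Input:** data $X$; rank $k$; rate $\beta$.
> 1. Draw $W\sim\mathcal W(\beta)$ and set $M=S+W$.
> 2. Compute the leading eigenpairs $(\lambda_i,u_i)$, $i\le k$, of $M$.
>
> **Output:** $T_k(M)=(u_1u_1^T,\dots,u_ku_k^T;\ \lambda_1-\lambda_k,\dots,\lambda_{k-1}-\lambda_k)$.

For $d=1$, the law $\mathcal W(\beta)$ is exponential, and the difference of two independent copies is a Laplace variable. This suggests a way to publish the whole matrix.

> **Algorithm 2: Two-sided Wishart perturbation**
> **Input:** data $X$; privacy parameter $\epsilon$.
> 1. Draw independent $W_+,W_-\sim\mathcal W(\epsilon/2)$.
>
> **Output:** $\hat S=S+W_+-W_-$.

The second matrix doubles the variance. To first order, however, the top-$k$ subspace depends only on an off-diagonal block of the noise. Algorithm 3 spends a small part of the budget to locate this block, and then measures it with a single Wishart matrix. It follows the classical pattern of a one-step estimator.

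> **Algorithm 3: Wishart refinement**
> **Input:** data $X$; rank $k$; privacy parameter $\epsilon$; fraction $\eta\in(0,1/2]$.
> 1. Obtain $\hat S$ from Algorithm 2 with parameter $\eta\epsilon$. Let $P_0$ be its top-$k$ projector.
> 2. Draw a fresh $W\sim\mathcal W((1-\eta)\epsilon/2)$ and set $Y=(I-P_0)(S+W)P_0$.
>
> **Output:** the top-$k$ projector of $\hat S+Y+Y^T$.

In all three algorithms the noise is generated exactly, from $O(d^2)$ Gaussian samples and at most three matrix products. As usual, we assume exact real arithmetic.

## 4 Analysis

### 4.1 Privacy guarantee

Something must be withheld in Algorithm 1. The event $\lambda_1(M)<1$ has positive probability when $S=0$, and is impossible once the data contain a unit vector. So even the top eigenvalue has no finite privacy parameter. The eigenvectors behave differently.

**Theorem 1.** *For all $n$, $d$, $k$ and $\beta$, Algorithm 1 is $((k+1)\beta,0)$-DP.*

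The proof groups matrices by their top-$k$ projector. For a rank-$k$ projector $P$, let $\mathcal S_P$ be the Euclidean space of symmetric matrices that commute with $P$. For $M\in\mathcal S_P$, let $\mu_1,\dots,\mu_k$ be its eigenvalues on the range of $P$, and $\nu_1,\dots,\nu_{d-k}$ its eigenvalues on the kernel. Define
$$J_P(M)=\prod_{i=1}^k\prod_{j=1}^{d-k}\max\{\mu_i-\nu_j,0\}.$$
If $J_P(M)>0$, then $P$ is the top-$k$ projector of $M$.

**Lemma 1.** *Let $dP$ be the invariant probability measure on rank-$k$ projectors. There is a constant $c>0$, depending only on $d$ and $k$, such that for every measurable $\varphi\ge0$ on the symmetric matrices,*
$$\int\varphi(M)\,dM=c\int\!\!\int_{\mathcal S_P}\varphi(M)\,J_P(M)\,dM\,dP.$$

This is a block form of Weyl's integration formula (Appendix A.1).

*Proof of Theorem 1.* Let $S,S'$ be as in (1), and let $\mathcal E$ be a measurable set of outputs. By Lemma 1,
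$$\Pr[T_k(S+W)\in\mathcal E]=c\int\!\!\int_{\mathcal S_P}\mathbf 1\{T_k(M)\in\mathcal E\}\;p_\beta(M-S)\;J_P(M)\,dM\,dP. \tag{4}$$
We compare the inner integrals for $S$ and $S'$ at a fixed $P$.

Choose a unit vector $y$ in the kernel of $P$ such that $(I-P)w$ is a multiple of $y$, and put
$$\Delta=|w|^2(P+yy^T)\in\mathcal S_P.$$
The matrix $P+yy^T$ is a projector of rank $k+1$ whose range contains $w$. Hence $\Delta\succeq ww^T$. Consider the effect of the translation $M\mapsto M+\Delta$ on the three factors in (4).

First, each $\mu_i$ increases by exactly $|w|^2$. By Weyl's inequality, each $\nu_j$ increases by at most $|w|^2$. Therefore
$$J_P(M)\le J_P(M+\Delta).$$

Second, if $J_P(M)>0$, then $M$ and $M+\Delta$ both have top-$k$ projector $P$. On its range they differ by a multiple of the identity. Thus $T_k(M+\Delta)=T_k(M)$, outside the null set where the $\mu_i$ have ties.

Third, $M+\Delta-S'=(M-S)+(\Delta-ww^T+vv^T)$. The last bracket is positive semidefinite and has trace $k|w|^2+|v|^2\le k+1$. By (2),
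$$p_\beta(M-S)\le e^{(k+1)\beta}\,p_\beta(M+\Delta-S').$$

So the integrand for $S$ at $M$ is at most $e^{(k+1)\beta}$ times the integrand for $S'$ at $M+\Delta$. Lebesgue measure on $\mathcal S_P$ is translation invariant, so the inner integrals satisfy the same inequality. Integrating over $P$ completes the proof. ∎

The factor $k+1$ cannot be reduced, even if only the subspace is published.

**Theorem 2.** *Let $n\ge2$ and $W\sim\mathcal W(\beta)$. If the top-$k$ projector of $S+W$ is $(\epsilon',0)$-DP on datasets of size $n$, then*
$$\epsilon'\ge(k+1)\beta-\frac{d(d+1)}{2(n-1)}.$$

Setting $\beta=\epsilon/3$ settles the original claim for PCA. The top-$k$ subspace is $(2\epsilon/3,0)$-DP for $k=1$ and $(\epsilon,0)$-DP for $k=2$. For $3\le k\le d-1$, it is not $(\epsilon,0)$-DP once $n>1+\frac{3d(d+1)}{2(k-2)\epsilon}$.

The other two algorithms have no dependence on $k$ in their privacy cost.

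**Theorem 3.** *For any fixed orthogonal projector $P$ and $W\sim\mathcal W(\beta)$, the block $(I-P)(S+W)P$ is $(2\beta,0)$-DP. Algorithms 2 and 3 are $(\epsilon,0)$-DP.*

*Proof.* Let $S,S'$ be as in (1). Put $Q=I-P$ and $\bar w=Pw-Qw$. Then $Q\bar w\bar w^TP=-Qww^TP$, so
$$Q(S+W)P=Q\big(S'+W+vv^T+\bar w\bar w^T\big)P.$$
Thus a fixed translation of the noise turns each output for $S$ into the same output for $S'$. The translation is positive semidefinite with trace at most $2$, so (2) gives the first claim.

For Algorithm 2, write
$$S+W_+-W_-=S'+(W_++vv^T)-(W_-+ww^T).$$
By (2), each of the two translations costs a factor of at most $e^{\epsilon/2}$.

In Algorithm 3, the matrix $\hat S$ is $(\eta\epsilon,0)$-DP. For each fixed $\hat S$, the block $Y$ is $((1-\eta)\epsilon,0)$-DP. The output is a function of $(\hat S,Y)$, so adaptive composition applies. ∎

### 4.2 Utility guarantee

From now on Algorithm 1 uses $\beta=\epsilon/(k+1)$, so all three algorithms are $(\epsilon,0)$-DP. Let $\hat P$ be the top-$k$ projector obtained from the output.

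#### Top-$k$ subspace closeness

Define
$$R_0=\frac{k(d-k)(d+1)}{(n\epsilon\gamma)^2},\qquad \tau=\frac{d}{n\epsilon\gamma}.$$

**Theorem 4.** *For all values of the parameters,*
$$\sqrt{R_n}\le a\sqrt{R_0}+Cb^2\sqrt k\,\tau^2,$$
*where $(a,b)$ is $(\frac{k+1}2,\,k+1)$ for Algorithm 1, $(\sqrt2,\,1)$ for Algorithm 2, and $(\frac1{1-\eta},\,\frac1\eta)$ for Algorithm 3.*

Suppose $k\le d/2$ and $\tau\le1/8$. Then $\sqrt{R_0}\ge\tau\sqrt{k/2}$, so Algorithm 3 with $\eta=\tau^{1/3}$ has risk at most $(1+O(\tau^{1/3}))R_0$. The leading term therefore dominates as soon as $n\gg d/(\epsilon\gamma)$. If $\gamma$ is unknown, $\eta=n^{-1/3}$ gives the same leading term as $n\to\infty$.

The next bound covers every private algorithm, including those that use the records in ways other than through $A$.

**Theorem 5.** *Fix $d,k,\epsilon$ and $\gamma$. For every integer $s\ge1$,*
$$\liminf_{n\to\infty}\,(n\epsilon\gamma)^2R_n^*\ \ge\ \Big(\frac{s}{s+k-1}\Big)^2(d-k)\Big(k(d-k)+1-(s+k-1)\epsilon\Big).$$

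**Corollary 6.** *(i) For $k=1$, the risk $R_n$ of Algorithm 1 satisfies*
$$(d-1)(d-\epsilon)\le\liminf_{n\to\infty}(n\epsilon\gamma)^2R_n^*\le\limsup_{n\to\infty}(n\epsilon\gamma)^2R_n\le(d-1)(d+1).$$
*(ii) For $k\le d/2$ and $\epsilon\le1$, the risk $R_n$ of Algorithm 3 with $\eta=n^{-1/3}$ satisfies*
$$\Big(1-\frac{C}{\sqrt d}\Big)k(d-k)^2\le\liminf_{n\to\infty}(n\epsilon\gamma)^2R_n^*\le\limsup_{n\to\infty}(n\epsilon\gamma)^2R_n\le k(d-k)(d+1).$$

*Proof.* The upper bounds follow from Theorem 4. For (i), take $s=1$ in Theorem 5. For (ii), take $s=k\lceil\sqrt d\rceil$. Then $s/(s+k-1)\ge1-1/\sqrt d$, and $(s+k-1)\epsilon\le3k\sqrt d\le 6k(d-k)/\sqrt d$. ∎

So for the top eigenvector and $\epsilon\le1$, no private algorithm improves on the large-sample risk of Wishart PCA by more than a factor $1+O(1/d)$.

We now compare with earlier mechanisms. For $k=1$ and $A=\gamma e_1e_1^T$, the exponential mechanism has density proportional to $\exp(-\frac{n\epsilon\gamma}{2}\ell)$. Its risk therefore decays only as $1/n$. The nuclear-norm mechanism achieves the rate $1/n^2$, but with a larger constant. We consider it on symmetric matrices, with the whole budget spent on the noise.

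**Theorem 7.** *Let $Z$ have density proportional to $\exp(-\epsilon\|Z\|_*/2)$ on the symmetric matrices. The risk of the top-$k$ projector of $S+Z$ satisfies*
$$\liminf_{n\to\infty}R_n/R_0\ge\pi^2/6-o(1),$$
*where $o(1)\to0$ as $d\to\infty$, uniformly in $k,\epsilon,\gamma$.*

**Table 1.** Large-sample risk under $(\epsilon,0)$-DP, in units of $R_0$, for $k\le d/2$ and $\epsilon\le1$.

| Approach | Publishes | Risk |
|---|---|---|
| Nuclear-norm mechanism | matrix | $\ge\pi^2/6-o(1)$ |
| Algorithm 1 | $k$ eigenvectors and their gaps | $\le(k+1)^2/4$ |
| Algorithm 2 | matrix | $\le2$ |
| Algorithm 3 | subspace | $\le1$ |
| Any algorithm | subspace | $\ge1-O(k/d+d^{-1/2})$ |

#### Low rank approximation

Algorithm 2 provides the matrix release that the Wishart mechanism was designed for.

**Theorem 8.** *Let $\hat A=\hat S/n$ come from Algorithm 2, and let $\hat A_k$ be its best rank-$k$ approximation. For $\theta\ge0$, put $r=(2\sqrt{d+1}+\theta)^2/(n\epsilon)$. With probability at least $1-2e^{-\theta^2/2}$,*
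$$\|\hat A-A\|_2\le r\qquad\text{and}\qquad\|A-\hat A_k\|_2\le\lambda_{k+1}(A)+2r\ \text{ for all }k.$$
*On the same event, setting the negative eigenvalues of $\hat A$ to zero gives a positive semidefinite matrix within $2r$ of $A$.*

The order $d/(n\epsilon)$ for $\|\hat A-A\|_2$ was first attained by d'Orsi and Novikov (2025). It is optimal for $\epsilon\le1$ and $n\ge d/\epsilon$ (d'Orsi, Novikov, and McKelvie 2026, Theorem 1.3). The new point is that two Gaussian Gram matrices suffice, with no sampler for the nuclear-norm ball.

## 5 Concluding Remarks

One-sided Wishart noise fails to protect a covariance matrix, but it protects the top $k$ eigenvectors, with exact privacy parameter $(k+1)\beta$. For one component it is minimax optimal in large samples up to a factor $1+O(1/d)$. A refinement step gives the optimal leading constant for all $k=o(d)$.

Two questions about the constant remain. Our lower bound lets $n\to\infty$ at fixed $d$, so it does not exclude a better constant when $n$ is only polynomial in $d$. Also, for $k$ proportional to $d$, our bounds differ by a factor of about $d/(d-k)$.

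# Appendices

## A Proof of privacy guarantee

### A.1 Proof of Lemma 1

Let $V(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$, and let $dU$ be Haar measure. Weyl's formula (see Muirhead 1982, Section 3.2) states that
$$\int\varphi(M)\,dM=c_d\int_{O(d)}\int_{\lambda_1>\dots>\lambda_d}\varphi(U\operatorname{diag}(\lambda)U^T)\,V(\lambda)\,d\lambda\,dU.$$

In the double integral of Lemma 1, write $P=UP_*U^T$ with $U$ Haar distributed, and $M=U(M_1\oplus M_2)U^T$. Apply Weyl's formula to $M_1=U_1\operatorname{diag}(\mu)U_1^T$ and to $M_2=U_2\operatorname{diag}(\nu)U_2^T$. The matrix $U(U_1\oplus U_2)$ is again Haar distributed. The weight $V(\mu)V(\nu)J_P(M)$ equals $V(\lambda)$ for the concatenation $\lambda=(\mu,\nu)$ if $\mu_k>\nu_1$, and is zero otherwise. So the double integral is a constant multiple of the right side of Weyl's formula. ∎

### A.2 Proof of Theorem 2

By Lemma 1, the top-$k$ projector of $S+W$ has density
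$$f_S(P)=c'\int_{\mathcal S_P}e^{-\beta\operatorname{tr}(M-S)}\,\mathbf 1\{M\succeq S\}\,J_P(M)\,dM,$$
where $c'$ does not depend on $S$.

This density is continuous. Since $f_S(UP_*U^T)=f_{U^TSU}(P_*)$, it suffices to check that $f_S(P_*)$ is continuous in $S\succeq0$. The integrand is at most $e^{\beta\operatorname{tr}S}e^{-\beta\operatorname{tr}M}\mathbf 1\{M\succeq0\}J_{P_*}(M)$, which is integrable. It is continuous at $S$ unless $\det(M-S)=0$, and this equation defines a null set in $\mathcal S_{P_*}$. Dominated convergence gives the claim. Hence $(\epsilon',0)$-DP implies $f_S(P_*)\le e^{\epsilon'}f_{S'}(P_*)$ for adjacent datasets.

Put $t=n-1$, and take the adjacent datasets $[e_1,e_d,\dots,e_d]$ and $[e_d,e_d,\dots,e_d]$. Then
$$S=t\,e_de_d^T+e_1e_1^T,\qquad S'=(t+1)\,e_de_d^T.$$
Define $F(x)=f_{xe_de_d^T}(P_*)$ for $x>0$, so that $f_{S'}(P_*)=F(t+1)$.

Write $M=M_1\oplus M_2$, and let $e$ be the last basis vector of $\mathbb R^{d-k}$. If $M_2\succeq x\,ee^T$ and $J_{P_*}(M)>0$, then $M_1\succ xI_k$. As $t\ge1$, the term $e_1e_1^T$ in $S$ imposes no further constraint on $M_1$. It changes only the trace, so
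$$f_S(P_*)=e^\beta F(t).$$

In $F(x)$, substitute $M_1=x(I_k+B_1)$ and $M_2=x(ee^T+B_2)$. The function $J_{P_*}$ is homogeneous of degree $k(d-k)$, and $\dim\mathcal S_{P_*}+k(d-k)=d(d+1)/2$. Therefore
$$F(x)=c'e^{-k\beta x}\,x^{d(d+1)/2}\int_{B_1,B_2\succeq0}e^{-\beta x(\operatorname{tr}B_1+\operatorname{tr}B_2)}\,J_{P_*}\big((I_k+B_1)\oplus(ee^T+B_2)\big)\,dB_1\,dB_2.$$
The last integral is positive, finite and decreasing in $x$. It follows that
$$\frac{f_S(P_*)}{f_{S'}(P_*)}\ge e^{(k+1)\beta}\Big(\frac t{t+1}\Big)^{d(d+1)/2}\ge\exp\Big((k+1)\beta-\frac{d(d+1)}{2t}\Big).\qquad∎$$

## B Proof of utility guarantee

We use the following standard perturbation bounds of Davis–Kahan type.

**Lemma 2.** *Let $S$ and $E$ be symmetric, with $\lambda_k(S)-\lambda_{k+1}(S)\ge g>0$. Let $P$ and $\hat P$ be top-$k$ projectors of $S$ and $S+E$, and let $Q=I-P$. Then*
$$\|Q\hat P\|_F\le\frac{2\sqrt k\,\|E\|_2}{g},\qquad \|Q\hat P\|_F\le\frac{\|QEP\|_F}{g}+\frac{4\sqrt k\,\|E\|_2^2}{g^2}. \tag{5}$$
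*Moreover, for a fixed symmetric $B$, the top-$k$ projector $\Pi_t$ of $tP_*+B$ satisfies*
$$t\,(\Pi_t)_{21}\to B_{21}\qquad(t\to\infty). \tag{6}$$

*Proof.* Let $(\hat\lambda_i,\hat u_i)$, $i\le k$, be the leading eigenpairs of $S+E$. Then $(\hat\lambda_iI-S)Q\hat u_i=QE\hat u_i$. By Weyl's inequality, the eigenvalues of $\hat\lambda_iI-S$ on the range of $Q$ are at least $g-\|E\|_2$. Hence
$$g\,|Q\hat u_i|\le|QE\hat u_i|+\|E\|_2\,|Q\hat u_i|.$$
This gives $|Q\hat u_i|\le2\|E\|_2/g$. Splitting $\hat u_i=P\hat u_i+Q\hat u_i$, it also gives
$$g\,|Q\hat u_i|\le|QEP\hat u_i|+2\|E\|_2|Q\hat u_i|\le|QEP\hat u_i|+4\|E\|_2^2/g.$$
Taking Euclidean norms over $i\le k$ proves (5).

For (6), note that $\Pi_t$ commutes with $tP_*+B$. The lower-left block of this relation reads $t(\Pi_t)_{21}=(B\Pi_t-\Pi_tB)_{21}$. By (5) we have $\Pi_t\to P_*$, so the right side tends to $B_{21}$. ∎

### B.1 Proof of Theorem 4

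Put $g=n\gamma$, let $P$ be the top-$k$ projector of $S$, and let $Q=I-P$. In any fixed orthonormal basis, an off-diagonal entry of $W\sim\mathcal W(\beta)$ has mean zero and variance $(d+1)/(2\beta)^2$. Thus
$$\mathbb E\,QWP=0,\qquad\frac{\mathbb E\|QWP\|_F^2}{g^2}=\Big(\frac{\epsilon}{2\beta}\Big)^2R_0. \tag{7}$$
For Algorithms 1 and 2, apply the second bound in (5) with $E=W$ and $E=W_+-W_-$ respectively. Minkowski's inequality, (7) and (3) give the result.

For Algorithm 3, write $\hat S=S+Z$ and $Q_0=I-P_0$. Since $Q_0\hat SP_0=0$, we have $Y=Q_0(W-Z)P_0$. The total perturbation of $S$ is therefore
$$E=Z+Y+Y^T=W+H,\qquad H=P_0(Z-W)P_0+Q_0(Z-W)Q_0.$$
Let $\xi=\|Z\|_2+\|W\|_2$. Then $\|H\|_2\le\xi$ and $\|E\|_2\le2\xi$. Because $Q_0HP_0=0$,
$$QHP=(Q-Q_0)HP+Q_0H(P-P_0).$$
The first bound in (5) gives $\|P-P_0\|_F\le2\sqrt{2k}\,\xi/g$, so $\|QHP\|_F\le4\sqrt{2k}\,\xi^2/g$. The second bound in (5) now yields
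$$\|Q\hat P\|_F\le\frac{\|QWP\|_F}{g}+\frac{22\sqrt k\,\xi^2}{g^2}.$$
By (3) and $\eta\le1/2$, we have $(\mathbb E\xi^4)^{1/2}\le Cd^2/(\eta\epsilon)^2$. Minkowski's inequality and (7), with $2\beta=(1-\eta)\epsilon$, complete the proof. ∎

### B.2 Proof of Theorem 7

Take $t=\lceil\gamma n\rceil$ copies of each of $e_1,\dots,e_k$, and let the other records be zero. This is possible for large $n$, and $S=tP_*$. Since $\ell(\hat P,P_*)\ge\|\hat P_{21}\|_F^2$, (6) and Fatou's lemma give
$$\liminf_{n\to\infty}(n\gamma)^2R_n\ge\mathbb E\|Z_{21}\|_F^2=\frac{k(d-k)}{(d-1)(d+2)}\;\mathbb E\Big\|Z-\frac{\operatorname{tr}Z}{d}I\Big\|_F^2.$$
The equality holds because the law of $Z$ is invariant under orthogonal conjugation. Its traceless part is therefore isotropic, in a space of dimension $(d-1)(d+2)/2$.

In polar coordinates $Z=\|Z\|_*\Theta$, the two factors are independent. The radius has a gamma distribution with mean $d(d+1)/\epsilon$, and $\Theta$ follows the cone measure on the nuclear-norm unit sphere of symmetric matrices. Let $\omega_d$ be the empirical eigenvalue distribution of $d\cdot\Theta$. Then
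$$\mathbb E\Big\|Z-\frac{\operatorname{tr}Z}{d}I\Big\|_F^2=\frac1d\,\mathbb E\|Z\|_*^2\;\mathbb E\operatorname{Var}(\omega_d)\ge\frac{d(d+1)^2}{\epsilon^2}\,\mathbb E\operatorname{Var}(\omega_d).$$
Since $d(d+1)\ge(d-1)(d+2)$, we obtain $\liminf_nR_n/R_0\ge\mathbb E\operatorname{Var}(\omega_d)$.

Kabluchko, Prochno, and Thäle (2018, Corollary 1.4 with $p=1$) prove that $\omega_d$ converges weakly, almost surely, to the law with density
$$\frac1{\pi^2}\log\frac{\pi+\sqrt{\pi^2-x^2}}{|x|},\qquad|x|<\pi.$$
This is the law of $\pi U\cos\Phi$, where $U$ and $\Phi$ are independent and uniform on $[0,1]$ and $[0,\pi]$. Its variance is $\pi^2/6$. Variance is lower semicontinuous under weak convergence, so Fatou's lemma gives $\liminf_d\mathbb E\operatorname{Var}(\omega_d)\ge\pi^2/6$. ∎

### B.3 Proof of Theorem 8

We have $-W_-\preceq\hat S-S\preceq W_+$. By (3) and a union bound, $\|\hat A-A\|_2\le r$ with the stated probability. On this event, Weyl's inequality for singular values gives $\|\hat A-\hat A_k\|_2\le\lambda_{k+1}(A)+r$. Also $\hat A\succeq-rI$, so removing its negative eigenvalues moves it by at most $r$. Both remaining claims follow from the triangle inequality. ∎

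## C Lower bound for the top-$k$ subspace

We prove Theorem 5 by reducing an arbitrary mechanism to additive noise, using averaging in the manner of Hunt and Stein. Additive noise is then bounded through the volumes of its level sets. That step is in the spirit of Hardt and Talwar (2010) and of work on staircase mechanisms (Geng and Viswanath 2012; Kulesza, Suresh, and Wang 2025). Encoding a rectangular matrix in a cross-covariance block also underlies the packing bound of d'Orsi, Novikov, and McKelvie (2026).

**Lemma 3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^m$ and let $\alpha>0$. Let $f$ be a continuous probability density with $f(x+h)\ge e^{-\alpha}f(x)$ for all $x$ and all $\|h\|\le1$. Then*
$$\int\|x\|^2f(x)\,dx\ge\frac{m(m+1-\alpha)}{\alpha^2}.$$

*Proof.* Assume that $\alpha<m+1$ and that the integral is finite, since otherwise there is nothing to prove. Let $K$ be the unit ball, and let $K_t=\{f>e^{-t}\}$ for $t\in\mathbb R$. Put
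$$r(t)=\Big(\frac{\operatorname{vol}K_t}{\operatorname{vol}K}\Big)^{1/m},\qquad I_j=\int_{\mathbb R}r(t)^je^{-t}\,dt.$$
We have $f=\int\mathbf 1_{K_t}e^{-t}dt$, so $I_m\operatorname{vol}K=1$. Among sets of a given volume, a centered ball minimizes the integral of $\|x\|^2$. Hence
$$\int\|x\|^2f(x)\,dx\ge\frac m{m+2}\cdot\frac{I_{m+2}}{I_m}. \tag{8}$$
In particular $I_m$, $I_{m+1}$ and $I_{m+2}$ are positive and finite.

The hypothesis gives $K_t+K\subseteq K_{t+\alpha}$. By the Brunn–Minkowski inequality, $r(t+\alpha)\ge r(t)+1$ whenever $r(t)>0$. For $j\in\{m+1,m+2\}$ it follows that
$$e^\alpha I_j=\int r(t+\alpha)^je^{-t}dt\ge\int_{r>0}\Big(1+\frac1{r(t)}\Big)^jr(t)^je^{-t}dt\ge I_j\Big(1+\frac{I_{j-1}}{I_j}\Big)^j.$$
The last step is Jensen's inequality for the probability density $r(t)^je^{-t}/I_j$. Using $1/(e^x-1)\ge1/x-1/2$ for $x>0$, we get
$$\frac{I_j}{I_{j-1}}\ge\frac1{e^{\alpha/j}-1}\ge\frac j\alpha\Big(1-\frac{\alpha}{2(m+1)}\Big).$$
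Multiply the bounds for the two values of $j$ and substitute into (8). The result is at least $\frac{m(m+1)}{\alpha^2}\big(1-\frac\alpha{m+1}\big)$. ∎

*Proof of Theorem 5.* Let $\rho=\liminf_n(n\gamma)^2R_n^*$, which is finite by Theorem 4. Let $\mathcal H$ be the set of $(d-k)\times k$ matrices of rank at most one and spectral norm at most one. Fix a dense sequence $h_1,h_2,\dots$ in $\mathcal H$.

*Step 1: a grid of datasets.* Write $h_l=\sigma_lp_lq_l^T$, with $\sigma_l\in[0,1]$ and unit vectors $p_l\in\mathbb R^{d-k}$ and $q_l\in\mathbb R^k$. The records
$$x_l^\pm=\sqrt{\sigma_l/2}\;(q_l,\pm p_l)\in\mathbb R^d$$
have norm at most one, and their outer products have lower-left blocks $\pm h_l/2$.

Fix an integer $N\ge1$ and put $t=\lceil\gamma n\rceil+N^2$. For $a\in\{0,\dots,N\}^N$, let $X_a$ consist of:

- for each $l\le N$, a group of $N$ records, of which the first $a_l$ equal $x_l^+$ and the rest equal $x_l^-$;
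- $t$ copies of each of $e_1,\dots,e_k$;
- zero records, up to a total of $n$.

This is possible for large $n$ because $k\gamma<1$. Raising one coordinate of $a$ by one gives an adjacent dataset.

We have $X_aX_a^T=tP_*+B_a$, where $0\preceq B_a\preceq N^2I$ and $B_a$ does not depend on $n$. So the $k$th eigengap of $X_aX_a^T$ is at least $t-N^2\ge\gamma n$. The lower-left block of $B_a$ is
$$y(a)=\sum_{l\le N}(a_l-N/2)\,h_l.$$

Let $P_a$ be the top-$k$ projector of $X_aX_a^T$. Given a private mechanism with output $\hat P_a$ on $X_a$, put $Y_a=t(\hat P_a)_{21}$. By symmetry, $\|(\hat P_a-P_a)_{21}\|_F^2\le\ell(\hat P_a,P_a)$. As $n\to\infty$, we have $t/(\gamma n)\to1$, and $t(P_a)_{21}\to y(a)$ by (6). There are finitely many $a$. Hence for each $N$ we can choose $n$ and an $(\epsilon,0)$-DP mechanism such that
$$\mathbb E\|Y_a-y(a)\|_F^2\le\rho+1/N\qquad\text{for all }a. \tag{9}$$

*Step 2: averaging.* Let $\mu_N$ be the law of $Y_a-y(a)$ when $a$ is uniform on the grid. Let $\varphi$ be continuous with values in $[0,1]$, and let $l\le N$. If $a_l<N$, let $a'$ be $a$ with its $l$th coordinate raised by one. Then $y(a')=y(a)+h_l$, and privacy gives
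$$\mathbb E\,\varphi(Y_a-y(a))\le e^\epsilon\,\mathbb E\,\varphi(Y_{a'}-y(a')+h_l).$$
The excluded case $a_l=N$ has probability $1/(N+1)$. Averaging over $a$ yields
$$\int\varphi\,d\mu_N\le e^\epsilon\int\varphi(z+h_l)\,d\mu_N(z)+\frac1{N+1}.$$

By (9) the sequence $(\mu_N)$ is tight. Let $\mu$ be a weak limit of a subsequence. Then $\int\|z\|_F^2\,d\mu\le\rho$, and
$$\int\varphi\,d\mu\le e^\epsilon\int\varphi(z+h)\,d\mu(z) \tag{10}$$
for every $h=h_l$. By dominated convergence, (10) holds for every $h\in\mathcal H$.

*Step 3: applying Lemma 3.* Put $m=k(d-k)$. Let $f$ be the density of the convolution of $\mu$ with $N(0,\zeta^2I_m)$, where $\zeta>0$. Apply (10) with $\varphi(z)=\exp(-\|x-z\|_F^2/(2\zeta^2))$ and use $\mathcal H=-\mathcal H$. This gives $f(x+h)\ge e^{-\epsilon}f(x)$ for all $x$ and all $h\in\mathcal H$.

Now let $h$ be any $(d-k)\times k$ matrix with $\|h\|_*\le s$. It has at most $k$ nonzero singular values. By its singular value decomposition, it is a sum of $\sum_i\lceil\sigma_i(h)\rceil\le s+k-1$ elements of $\mathcal H$. So Lemma 3 applies to the norm $\|\cdot\|_*/s$ with $\alpha=(s+k-1)\epsilon$. Since $\|x\|_F^2\ge\|x\|_*^2/k$,
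$$\rho+m\zeta^2\ \ge\ \int\|x\|_F^2\,f(x)\,dx\ \ge\ \frac{s^2}{k}\cdot\frac{m\big(m+1-(s+k-1)\epsilon\big)}{(s+k-1)^2\epsilon^2}.$$
Letting $\zeta\to0$ and multiplying by $\epsilon^2$ proves the theorem. ∎
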